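\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic,algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\be}{\mathbf e}

\begin{document}

\title[Lonely runners meet the periodic transform]{When lonely runners meet the periodic transform: identifying nonresonant pulse trains with arbitrary pulse shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To find how fast the components of a signal oscillate when no two cycles look alike, we study sums of pulse trains in which each cycle is an arbitrary function supported in a window of length $w$, and only the windows repeat periodically. The model allows arbitrary changes of amplitude and wave-shape, and worst-case bounded jitter. For nonresonant frequencies and long enough records, we find thresholds for the duty cycle ($w$ times the largest admissible frequency) that do not depend on the number of components.
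First, if every cycle remains visible in the sum, an explicit sieve recovers the frequencies below duty cycle $1/3$, even from samples with Gaussian noise of any known variance. Above $1/3$ they need not be identifiable.
Second, if components may cancel each other, then below $1/6$ a component that is active in every cycle cannot be hidden, and $1/6$ is sharp for this property. It follows that decompositions into such components have unique frequencies below $1/6$. The proof rests on a lonely runner theorem for subgroups of a torus.
Third, for $L$ trains with visible cycles, uniformly random phases, and uniformly random frequencies in a range shorter than an octave, we determine the exact exponential rate in $L$ of the required record length.
We give consequences for slowly varying frequencies and for the adaptive non-harmonic model.
\end{abstract}

\maketitle

\section{Introduction}

One sensor often records several rhythms at once. A standard example is an electrocardiogram taken from the abdomen of a pregnant woman, which contains both the maternal and the fetal heart beats. The first thing one wants from such a recording is the rate of each rhythm. Several features of the signal stand in the way.
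\begin{enumerate}
\item[(C1)] The number of components may be unknown, and their cycles collide. Colliding cycles can reinforce or cancel each other.
\item[(C2)] The rates drift, and each cycle comes slightly early or late (jitter).
\item[(C3)] A cycle is a short burst, and its shape differs from that of the previous one.
\item[(C4)] The amplitudes fluctuate, and there is noise.
\end{enumerate}

Chen and Wu \cite{CW} asked for a time-frequency (TF) analysis tool that is insensitive to the oscillatory pattern. They observed that the harmonics of each component form a jittered periodic pattern along the frequency axis of the short-time Fourier transform (STFT). Their Ramanujan de-shape extracts its period with a penalized periodic transform (PT), whose robustness to envelope, jitter and noise they analyze. They also raise the possibility of a short-time PT along the time axis. Along either axis one faces the same problem: several trains of bursts are added together, and only the approximate positions of the bursts are periodic.

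Does this much periodicity determine the frequencies? One might expect that with $L$ components each train may occupy only a fraction of order $1/L$ of the axis, since otherwise almost every burst collides with others. We show that a constant fraction is allowed. Suppose that each burst lies in a window of length $w$, that the frequencies lie in $[\xi_-,\xi_+]$, that they are nonresonant in every decomposition under consideration, and that the record is long enough. Nonresonance is a finite form of rational independence. We prove the following.
\begin{enumerate}
\item[(R1)] If the sum is visible in every window and $w\xi_+<1/3$, an explicit algorithm finds the number of components and their frequencies, with error $4/T$ on a record of length $T$ (Theorem \ref{thm:sieve}). A variant does so with high probability under Gaussian noise of any known variance (Theorem \ref{thm:noise}). The constant $1/3$ cannot be improved by any method.
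\item[(R2)] Allow arbitrary cancellation, and let $w\xi_+<1/6$. A component that is active in each of its windows appears, up to an integer multiple of its frequency, in every other decomposition. If all components are active, their number and frequencies are unique, again up to $4/T$ (Theorem \ref{thm:ident}). The constant $1/6$ is sharp for the first statement. For the second we only show that the best constant lies in $[1/6,1/4]$.
\item[(R3)] In the setting of (R1), with noise below the level of the bursts, take $L$ independent uniformly distributed frequencies and phases, with $\xi_+<2\xi_-$. Then the record length that is necessary and sufficient is
\[
T=e^{(\Gamma+o(1))L},\qquad \Gamma=-\E\log(1-2w\xi_1)
\]
(Theorem \ref{thm:length}). On exponentially shorter records, two independently drawn families of frequencies can produce the same signal.
\end{enumerate}
Along the time axis, (R1) gives a short-time PT that tracks slowly varying frequencies at nonresonant times, with an error of optimal order (Corollary \ref{cor:time}). Along the frequency axis, colliding harmonics do cancel. There (R2) gives an identifiability theorem for signals with time-varying wave-shapes, nonresonant periods and a wide band of nonvanishing harmonics (Corollary \ref{cor:freq}).

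We use the following notation. We write $\T=\R/\Z$ and $e(x)=e^{2\pi ix}$, and $\|x\|$ is the distance from $x$ to $\Z$. The unit vectors are $\be_j$, and $|\cdot|_1$, $|\cdot|_\infty$ are the usual vector norms. The projection onto the coordinates in $S$ is $\pi_S$. For a subgroup $\Lambda$ of $\Z^E$, we put $\Lambda^\perp=\{z\in\T^E: n\cdot z=0\text{ for all }n\in\Lambda\}$.

Section \ref{sec:back} describes the models and earlier work. Section \ref{sec:alg} introduces the algorithm. Section \ref{sec:ex} gives the examples that limit the constants. The theorems are stated and proved in Section \ref{sec:theory}, and Section \ref{sec:disc} concludes.

\section{Mathematical background}\label{sec:back}

\subsection{Adaptive non-harmonic model}
A non-sinusoidal oscillation is commonly written as $A(t)s(\varphi(t))$, with a $1$-periodic wave-shape function $s$ \cite{Wu}. Lin, Su and Wu \cite{LSW} let the wave-shape vary in time. We use the following version of their adaptive non-harmonic model (ANHM):
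\begin{equation}\label{anhm}
f(t)=\sum_{l=1}^K\sum_{n\ge1}B_{l,n}(t)\cos(2\pi\varphi_{l,n}(t)),
\end{equation}
where, for a fixed sequence with $\sum nb_n<\infty$,
\begin{equation}\label{anhm2}
\begin{gathered}
0<\omega_-\le\varphi_{l,1}'\le\omega_+,\qquad |\varphi_{l,n}'-n\varphi_{l,1}'|\le J,\\
0\le B_{l,n}\le b_n,\qquad |B_{l,n}'|\le\epsilon b_n,\qquad|\varphi_{l,n}''|\le\epsilon n .
\end{gathered}
\end{equation}
The function $\varphi'_{l,1}$ is the fundamental instantaneous frequency (IF), and its reciprocal is the instantaneous period. In \cite{LSW} the deviation $J$ is of the order of the small parameter $\epsilon$. Here it may be a fixed fraction of $\omega_-$. For sums of sinusoidal components with separated IFs, identifiability was proved in \cite{CCW}.

\subsection{Comb model}
Fix $w>0$ and $0<\xi_-<\xi_+$, and put $\rho=\xi_+/\xi_-$. Write $I_t=[t-w/2,t+w/2]$. Throughout, $\cI$ is a closed interval of length $T$, and $\cI^+=\bigcup_{t\in\cI}I_t$.

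\begin{definition}[Comb]
A \emph{comb} is a pair $(\xi,\theta)\in[\xi_-,\xi_+]\times\T$. Its \emph{phase} at $t$ is $\xi t+\theta\in\T$. Its \emph{centers} are the points $c$ of phase $0$, and its \emph{cells} are the intervals $I_c$. A function $u:\R\to\mathbb C$ is \emph{carried} by the comb if it vanishes outside the cells.
\end{definition}

Our signals are sums $f=\sum_{l=1}^Ku_l$, where $u_l$ is carried by $(\xi_l,\theta_l)$. No relation is assumed between the values of $u_l$ on different cells. For example, pulses of length $w_0$ with any shapes, signs and amplitudes, each displaced by at most $J$, fit the model with $w=w_0+2J$. Since the zero function is carried by every comb, some lower bound is needed.

\begin{definition}[Active and visible]
Let $a\ge0$. The component $u_l$ is \emph{$a$-active} on $\cI$ if $\sup_{I_c}|u_l|>a$ for each center $c\in\cI$ of its comb. The sum $f$ is \emph{$a$-visible} on $\cI$ if $\sup_{I_c}|f|>a$ for each center $c\in\cI$ of each of the $K$ combs.
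\end{definition}

A sum of nonnegative $a$-active components is $a$-visible. With signed components this can fail.

\begin{definition}[Nonresonance]
Let $Q\ge1$ and $0<\kappa\le\xi_-$. A vector $\bxi=(\xi_1,\dots,\xi_K)$, or a family of combs with these frequencies, is \emph{$(Q,\kappa)$-nonresonant} if $|n\cdot\bxi|\ge\kappa$ for all $n\in\Z^K$ with $0<|n|_\infty\le Q$.
\end{definition}

For fixed $K$ and $Q$, this excludes a set of vectors of measure $O(\kappa)$. A rationally independent vector is nonresonant for every $Q$, with some $\kappa$. A condition of this kind is necessary, because $\lceil1/(w\xi)\rceil$ combs of the same frequency $\xi$ can cover the line and so explain any signal. When we compare two families, we assume that each is nonresonant, but allow arbitrary relations \emph{between} them.

\subsection{Earlier work and tools}
The PT goes back to \cite{SS}. For exactly periodic components with integer periods, the minimum data length is known \cite{TV}, and there are coherence conditions for sparse recovery \cite{SA}. The jitter theorem of \cite[Theorem 2]{CW} certifies the period of a component $y_i$ only when one of its coefficients exceeds $2\|B_S^\dagger\|_\infty\|y_i\|_\infty$, where $B_S$ is the active part of the dictionary. The coefficient vector is $B_S^\dagger y_i$, so this cannot occur. That theorem therefore excludes spurious periods, but does not ensure that a true one is found.

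In radar, separating pulse trains is called deinterleaving. It is treated by sequence search \cite{Mardia} or by stochastic models \cite{MK,Pinsolle}. Matching a grid of windows to spectral peaks is the harmonic sieve of \cite{DWS}. Our algorithm starts from the same idea, and our contribution is its analysis and the pruning step. The use of Kronecker's theorem to decide whether rounded arithmetic progressions meet goes back at least to Skolem and Bang \cite{Bang}.

Our proofs look for a cell that meets no other cell. This is a lonely runner problem with arbitrary starting points; see \cite{PS} for a survey and \cite{BCS} for recent results on this variant. For unrestricted speeds the attainable gap is of order one over the number of runners. We obtain a constant gap for two nonresonant families. Two older ideas guide the argument: correcting runners by adding points of prime order \cite{BGGST}, and Jaeger's construction of a nowhere-zero flow from two disjoint spanning trees \cite{Jaeger}. We need the following classical result.

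\begin{proposition}[Matroid partition \cite{EF}]\label{prop:matroid}
Let $r_1,r_2$ be the rank functions of two matroids on a finite set $E$. If $r_1(U)+r_2(U)\ge|U|$ for all $U\subseteq E$, then $E$ is a disjoint union $B\cup I$ with $r_1(B)=|B|$ and $r_2(I)=|I|$.
\end{proposition}

\section{Proposed algorithm}\label{sec:alg}

\subsection{An observation about silence}
The signs of the bursts are arbitrary, so the projection of a component onto a periodic subspace may vanish. Usable information remains in the places where the signal is silent. If $f$ is visible, a true comb never has a silent cell. We can therefore fold the silent times modulo a candidate period, and reject the candidate if they fill the whole circle.

Some false candidates survive. Subharmonics $\xi_i/m$ always do. When $w\xi_+>1/4$, frequencies $(\xi_i\pm\xi_j)/m$ can survive too. We will show that below $1/3$, on long nonresonant records, these are the only ones, and that they can be removed without knowing the true frequencies.

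\subsection{The pruned sieve}
The procedure is Algorithm \ref{alg}. We say that it \emph{succeeds} if its output contains every $\xi_l$, and every element of the output is within $\delta$ of some $\xi_l$. In all our theorems the $\xi_l$ are separated by much more than $\delta$, so the clusters of the output also give the number of components. Running the algorithm on a sliding interval gives the \emph{short-time sieve}.

\begin{algorithm}[hbt!]
\caption{Pruned sieve}\label{alg}
\begin{flushleft}
\textbf{INPUT:} data $y$ on $\cI^+$, width $w$, range $[\xi_-,\xi_+]$, level $a$, tolerance $\delta$;\\
\textbf{OUTPUT:} a set of frequencies.
\end{flushleft}
\begin{algorithmic}[1]
\STATE Say that a comb \emph{passes} if $\sup_{I_c}|y|>a$ for each of its centers $c\in\cI$;
\STATE Let $\cS$ be the set of frequencies of the combs that pass;
\STATE Mark $\eta\in\cS$ if there are $\eta',\eta''\in\cS$ and an integer $m$ satisfying one of
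\begin{align*}
\text{(P1)}\quad&|\eta'+\eta''-m\eta|\le2\delta,\quad m\ge2,\quad \eta'>\eta+\delta;\\
\text{(P2)}\quad&|\eta'-\eta''-m\eta|\le2\delta,\quad m\ge1,\quad \eta',\eta''>\xi_+/2;
\end{align*}
\STATE Return the unmarked elements of $\cS$.
\end{algorithmic}
\end{algorithm}

\section{Examples}\label{sec:ex}

Each example consists of two rationally independent families whose frequencies are arbitrarily close to $1$. Rescale time so that the largest frequency is $\xi_+$. If $w\xi_+>\beta$, we can then arrange that each frequency $\xi$ lies in $[\xi_-,\xi_+]$ and satisfies $w\xi>\beta$. In that case $I_c$ overlaps a cell of a given comb in an interval whenever the phase of that comb at $c$ has norm at most $\beta$.

Overlaps produce ambiguous signals as follows. Place a smooth bump of height $1$ in an overlap. If the two cells belong to different families, add the bump to both components. If they belong to the same family, add it to one and subtract it from the other. In either case the two sums remain equal. We take all bumps to have disjoint supports. Below, $s$ and $s'$ are small, and $1,s,s'$ are rationally independent.

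\begin{example}[Visible sums, $w\xi_+>1/3$]\label{ex:third}
Take the frequencies $(1-s,1+s)$ and $(1-3s,1+3s)$, with all $\theta=0$. At a center $c$ of any of the four combs, the phases of the other family are $2sc$ and $4sc$ up to sign. Since $\min(\|x\|,\|2x\|)\le1/3$, every cell overlaps a cell of the other family. We obtain one nonnegative signal that is visible for both families, although they have no frequency in common.
\end{example}

\begin{example}[A hidden component, $w\xi_+>1/6$]\label{ex:sixth}
Take the combs $(1,0)$, $(1+s,0)$ and the combs $(1+s,1/3)$, $(1-s,1/3)$. At a center $c$ of the first comb, the other phases are $sc$, $sc+1/3$ and $-(sc-1/3)$. One of them has norm at most $1/6$. So the component of frequency $1$ can be active in every cell, while no multiple of its frequency occurs in the second decomposition.
\end{example}

\begin{example}[All components active, $w\xi_+>1/4$]\label{ex:quarter}
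Take the combs $(1,0)$, $(1+s,0)$, $(1+s',0)$ and the combs $(1+s-s',0)$, $(1+s,1/4)$, $(1+s',1/4)$. Combs with the same frequency overlap in every cell. Let $c$ be a center of one of the two remaining combs. If $I_c$ overlaps none of the four paired combs, then $(1+s)c$ and $(1+s')c$ lie in $(1/4,1/2)$ modulo $1$. Hence $\|(s-s')c\|<1/4$, and the two remaining combs overlap at $c$. So all six components can be active with equal sums.
\end{example}

\section{Theoretical results}\label{sec:theory}

We begin with two lemmas. The first is the reason why the threshold under cancellation does not depend on the number of components.

\begin{lemma}[Lonely runners in a subgroup]\label{lem:runner}
Let $E$ be finite, let $G$ be a closed subgroup of $\T^E$, and put $r(S)=\dim\pi_SG$. Suppose that
\[
|S|\le2r(S)+1\qquad\text{for all }S\subseteq E.
\]
Then every coset of $G$ contains a point $z$ such that $\|z_k\|\ge1/6$ for every $k$ with $\pi_kG\ne\{0\}$.
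\end{lemma}

\begin{proof}
We use induction on $|E|$, the empty case being trivial. We start from any point $z$ of the coset and add elements of $G$ to it. Put $G_S=G\cap\ker\pi_S$. For $U$ disjoint from $S$ we have $\dim\pi_UG_S=r(S\cup U)-r(S)$.

Suppose first that $r(\{k\})=0$ for some $k$. Then $\pi_kG$ is a finite cyclic group, and if it is nontrivial we can arrange $\|z_k\|\ge1/4$. For $U\subseteq E\setminus\{k\}$ we have $\dim\pi_UG_{\{k\}}=r(U\cup\{k\})\ge|U|/2$. So $\pi_{E\setminus\{k\}}G_{\{k\}}$ satisfies the hypothesis and has no trivial coordinate. By induction we can correct all other coordinates without changing $z_k$.

Now assume $r(\{k\})=1$ for all $k$. Replacing $G$ by its identity component does not change $r$, so we may assume that $G$ is a torus. Then $G[3]=\{g\in G:3g=0\}$ is a vector space of dimension $r(E)$ over $\mathbb F_3$. Put
\[
r_3(S)=\dim_{\mathbb F_3}\pi_SG[3],\qquad D(S)=r(S)+r_3(S)-|S|.
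\]
Both $r$ and $r_3$ are rank functions of matroids, given by the coordinate functionals on the Lie algebra of $G$ and on $G[3]$. We have $D(\emptyset)=0$ and $D(E)=2r(E)-|E|\ge-1$.

\emph{Case 1: $D$ attains its minimum at some $S\ne E$.} By induction, applied to $\pi_SG$, we may assume $\|z_k\|\ge1/6$ for $k\in S$. For $U\subseteq E\setminus S$, the inequality $D(S\cup U)\ge D(S)$ reads
\[
[r(S\cup U)-r(S)]+[r_3(S\cup U)-r_3(S)]\ge|U|.
\]
Apply Proposition \ref{prop:matroid} to the two matroids contracted by $S$. It gives a partition $E\setminus S=B\cup I$ with
\[
\pi_BG_S=\T^B,\qquad \pi_I(G_S\cap G[3])=(\tfrac13\Z/\Z)^I .
\]
Add an element of $G_S$ to make $z_k=1/6$ for all $k\in B$. Then add an element of $G_S\cap G[3]$ to make $z_k\in[1/3,2/3]$ for all $k\in I$. The coordinates in $B$ now lie in $\{1/6,1/2,5/6\}$, and those in $S$ have not moved.

\emph{Case 2: $D$ attains its minimum only at $E$.} Then $D(E)=-1$, and $D\ge0$ on proper subsets. Since $r_3(E)\ge1$, there is $k$ with $\pi_kG[3]\ne\{0\}$. Proposition \ref{prop:matroid} gives a partition $E\setminus\{k\}=B\cup I$ with $r(B)=|B|$ and $r_3(I)=|I|$. As $|E|-1=2r(E)$, both sets have $r(E)$ elements. Hence $g\in G[3]$ is freely parametrized by $(g_i)_{i\in I}$, and $g_k$ is a nonzero linear function of these parameters. Choose $i_0\in I$ on which it depends.

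Make $z_j=1/6$ for all $j\in B$. As before, these coordinates keep norm at least $1/6$ when any $g\in G[3]$ is added. For each $i\in I\cup\{k\}$, at most one of the three values of $g_i$ gives $\|z_i+g_i\|<1/6$. Call the other values allowed. Fix allowed values for $i\in I\setminus\{i_0\}$. Two allowed values of $g_{i_0}$ give two different values of $g_k$, and at least one of these is allowed.
\end{proof}

The second lemma is a quantitative Kronecker theorem of a standard type; compare \cite{GM}. Given an integer $L\ge2$ and $0<\tau<1/4$, let $H\ge2$ be the least integer with $e^{-\pi^2\tau^2H}\le\frac14(2H+1)^{-2L}$, and put $M=(2H+1)^L$.

\begin{lemma}\label{lem:kron}
Let $|E|\le2L$, let $\alpha\in\R^E$, and let $N\ge1$ be an integer. Let $\Lambda$ be generated by the vectors $n\in\Z^E$ with $|n|_\infty\le H$ and $\|n\cdot\alpha\|\le M/N$. For every $g\in\Lambda^\perp$ there is an integer $i$ with $|i|\le N$ and $\|i\alpha_k-g_k\|<\tau$ for all $k$.
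\end{lemma}

\begin{proof}
Let $\psi(x)=\prod_k\cos^{2H}(\pi x_k)$. Its Fourier coefficients are nonnegative, sum to $1$, and vanish for $|n|_\infty>H$. Also $\hat\psi(0)\ge(2H+1)^{-|E|}\ge M^{-2}$. The weights $W_i=(N-|i|)_+/N^2$ sum to $1$, and $W(x)=\sum_iW_ie(ix)$ satisfies $0\le W(x)\le(2N\|x\|)^{-2}$. Therefore
\[
\sum_iW_i\psi(i\alpha-g)=\sum_n\hat\psi(n)e(-n\cdot g)W(n\cdot\alpha)\ge M^{-2}-\tfrac14M^{-2}.
\]
Indeed, the generators of $\Lambda$ contribute nonnegative terms, and $W(n\cdot\alpha)\le\frac14M^{-2}$ in all other nonzero terms. On the other hand, if $\|x_k\|\ge\tau$ for some $k$, then $\psi(x)\le e^{-\pi^2\tau^2H}\le\frac14M^{-2}$.
\end{proof}

We now fix the constants. In each statement $L\ge2$ bounds the number of combs in a family, and we assume $w\xi_+<\beta$, where $\beta$ is $1/6$ or $1/3$. Put $\tau=(\beta-w\xi_+)/2$, take $H$ and $M$ as above, and set
\[
H_0=\lceil3LH\rho\rceil,\qquad Q_0=(2L)!\,H_0^{2L},\qquad Q=100\,Q_0 .
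\]
Thus $M\le Q_0$ and $\log Q=O(L\log(L\rho/\tau))$.

\begin{proposition}[Lonely cells]\label{prop:lonely}
Let $(\xi_l,\theta_l)_{l\le K}$ and $(\eta_j,\vartheta_j)_{j\le K'}$ be $(Q,\kappa)$-nonresonant families with $1\le K,K'\le L$, and let $T\ge Q^2/\kappa$. Call a center of $(\xi_1,\theta_1)$ \emph{lonely} if its cell meets no cell of any other comb of either family. Suppose that fewer than $\kappa T/Q^2$ centers in $\cI$ are lonely.
\begin{enumerate}
\item[(a)] If $w\xi_+<1/6$, then $|\eta_j-m\xi_1|\le4/T$ for some $j$ and some integer $m\ge1$.
\item[(b)] If $K=1$ and $w\xi_+<1/3$, then either the conclusion of \textup{(a)} holds, or $|\eta_i\pm\eta_j-m\xi_1|\le4/T$ for some integer $m\ge1$ and some $i,j$ with $\eta_i+\eta_j>\frac32\xi_+$. Here $i=j$ is allowed with the plus sign.
\end{enumerate}
\end{proposition}

\begin{proof}
Index the other combs by $E=X\cup Y$, where $X$ indexes the rest of the first family and $Y$ the second family. Denote their frequencies by $\nu_k$. At the $i$-th center of the first comb, their phases are $z(i)=z(0)+i\alpha$, where $\alpha_k=\nu_k/\xi_1$. This center is lonely if $\|z_k(i)\|>w\nu_k$ for all $k$.

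Take $N=\lceil20Q_0M\xi_1/\kappa\rceil$, so that
\begin{equation}\label{Nbound}
2N+1\le\frac{Q^2\xi_1}{200\kappa}\le\frac{T\xi_1}{200}.
\end{equation}
Let $\Lambda$ be as in Lemma \ref{lem:kron}, and let $G=\Lambda^\perp$. Call a coset of $G$ \emph{good} if it meets the box $\{z:\|z_k\|\ge w\nu_k+\tau\text{ for all }k\}$. By Lemma \ref{lem:kron}, if $z(i)+G$ is good, there is a lonely center whose index is within $N$ of $i$.

\emph{Step 1: the relations.} Extend each generator $n$ of $\Lambda$ by an integer entry in the position of $\xi_1$, to get $\tilde n\in\Z^{K+K'}$ with
\begin{equation}\label{gen}
|\tilde n|_\infty\le H_0,\qquad|\tilde n\cdot(\bxi,\bet)|=\xi_1\|n\cdot\alpha\|\le\frac{\kappa}{20Q_0}.
\end{equation}
Let $V$ be the rational span of these vectors, and choose a basis $\tilde n^1,\dots,\tilde n^s$ among them. Then $s\le2L$.

We claim that no nonzero vector of $V$ is supported on one family. Otherwise, the homogeneous linear system stating that $\sum x_i\tilde n^i$ vanishes on the other family has a nonzero solution. By Cramer's rule it has a nonzero integer solution with $|x_i|\le(s-1)!\,H_0^{s-1}$. The nonzero integer vector $n^*=\sum x_i\tilde n^i$ then satisfies $|n^*|_\infty\le Q_0$ and $|n^*\cdot(\bxi,\bet)|<\kappa$. This contradicts nonresonance.

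Every element of $\Lambda$ extends to an integer vector of $V$. The claim therefore gives $\Lambda\cap\Z^X=\{0\}$. It also gives $\operatorname{rank}(\Lambda\cap\Z^Y)\le1$, since from two independent elements we could eliminate the entry at $\xi_1$. The annihilator of $\pi_SG$ is $\Lambda\cap\Z^S$. Hence $r(S)=\dim\pi_SG$ satisfies $r(S)\ge|S\cap X|$ and $r(S)\ge|S\cap Y|-1$, and so $|S|\le2r(S)+1$.

\emph{Step 2: the good cosets.} We show that either all cosets are good, or there are a nonzero $p\in\Lambda\cap\Z^Y$ with $|p|_1\le2$ and an arc of length $1/3$ such that $z+G$ is good whenever $p\cdot z$ lies in the arc.

In case (a) we apply Lemma \ref{lem:runner}. Note that $\pi_kG=\{0\}$ exactly when $\be_k\in\Lambda$. By Step 1 this happens for at most one $k$, and that $k$ lies in $Y$. If there is no such $k$, all cosets are good. Otherwise take $p=\be_k$. The coset $z+G$ is then good whenever $\|p\cdot z\|\ge1/6$.

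In case (b) we have $E=Y$, so $\Lambda=\Z p$ for some $p$. If $p=0$, the only coset is good. Otherwise the cosets are the level sets of $z\mapsto p\cdot z$. This map sends the box onto an arc of length
\[
\min\Big\{1,\ \sum_j|p_j|(1-2w\eta_j-2\tau)\Big\},
\]
and each factor $1-2w\eta_j-2\tau$ exceeds $1/3$. If some coset is not good, then $|p|_1\le2$. If moreover $p=\pm\be_i\pm\be_j$, then $w(\eta_i+\eta_j)>\frac12-2\tau>\frac32w\xi_+$.

\emph{Step 3: counting.} Discard the first $N$ and the last $N$ centers in $\cI$. By \eqref{Nbound}, at least $T\xi_1/2$ consecutive indices remain. If at least one eighth of them had good cosets, then $\cI$ would contain at least
\[
\frac{T\xi_1}{16(2N+1)}\ge\frac{\kappa T}{Q^2}
\]
lonely centers, contrary to the hypothesis. So fewer than one eighth do. In particular, we have a vector $p$ as in Step 2.

Extend $p$ to an integer vector $\sum x_i\tilde n^i$ of $V$, and call its entry at $\xi_1$ by $-m$. By the claim in Step 1, deleting this entry is injective on $V$. So the vectors $n^i$ are independent, and Cramer's rule applied to $p=\sum x_in^i$ gives $|x_i|\le2(s-1)!\,H^{s-1}$. Thus $\sum|x_i|\le Q_0$, and \eqref{gen} gives $|p\cdot\bet-m\xi_1|\le\kappa/20$. Nonresonance shows that $m\ne0$. After changing the sign of $p$ we may assume $m\ge1$, and then $p\cdot\bet>0$.

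It remains to show that $\mu=|p\cdot\bet-m\xi_1|/\xi_1$ is at most $4/(T\xi_1)$. Suppose not. The sequence $p\cdot z(i)$ moves around $\T$ in steps of size $\mu\le1/20$. Among any $\lceil1/\mu\rceil$ consecutive terms, at least $\lfloor1/(3\mu)\rfloor\ge\frac14\lceil1/\mu\rceil$ lie in the arc of Step 2. Since $T\xi_1/2>2/\mu$, disjoint blocks of this length cover at least half of the remaining indices. So at least one eighth of them have good cosets, a contradiction.
\end{proof}

\subsection{Identifiability under cancellation}

\begin{theorem}[Identifiability]\label{thm:ident}
Suppose $w\xi_+<1/6$. Let $(\xi_l,\theta_l)_{l\le K}$ and $(\eta_j,\vartheta_j)_{j\le K'}$ be $(Q,\kappa)$-nonresonant families with $1\le K,K'\le L$, and let $T\ge Q^2/\kappa$. Let $u_l$ and $\tilde u_j$ be any functions carried by these combs such that
\[
\Big|\sum_lu_l-\sum_j\tilde u_j\Big|\le a\quad\text{on }\cI^+ .
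\]
\begin{enumerate}
\item[(a)] If $u_l$ is $a$-active on $\cI$, then $|\eta_j-m\xi_l|\le4/T$ for some $j$ and some integer $m\ge1$.
\item[(b)] If all $u_l$ and $\tilde u_j$ are $a$-active on $\cI$, then $K=K'$, and after reordering $|\xi_l-\eta_l|\le4/T$ for all $l$.
\end{enumerate}
\end{theorem}

Let us comment on the statement before proving it. First, take $a=0$ and let $T\to\infty$. Two decompositions of one signal on $\R$, each with rationally independent frequencies and with no component vanishing on any of its cells, have exactly the same frequencies. The number of components plays no role in this. Second, there is no upper bound on the amplitudes, so a weak component is identified next to arbitrarily strong ones. Third, the multiple $m$ in (a) is unavoidable, since a comb of frequency $m\xi$ can carry anything that a comb of frequency $\xi$ carries. Finally, (a) fails when $w\xi_+>1/6$ by Example \ref{ex:sixth}, and (b) fails when $w\xi_+>1/4$ by Example \ref{ex:quarter}.

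\begin{proof}
On the cell of a lonely center of the $l$-th comb, the difference of the two sums equals $u_l$. If $u_l$ is $a$-active, there is no such center in $\cI$. Proposition \ref{prop:lonely}(a) gives (a).

For (b), apply (a) in both directions. This gives $|\eta_j-m\xi_l|\le4/T$ and $|\xi_{l'}-m'\eta_j|\le4/T$, with $1\le m,m'\le2\rho$. Hence
\[
|\xi_{l'}-mm'\xi_l|\le4(1+2\rho)/T<\kappa .
\]
Since $mm'\le Q$, nonresonance forces $l'=l$ and $m=m'=1$. So each frequency of either family is within $4/T$ of a frequency of the other. Within each family the frequencies are at least $\kappa>8/T$ apart, so this correspondence is a bijection.
\end{proof}

\subsection{Recovery of visible sums}
We first check the pruning step.

\begin{lemma}\label{lem:prune}
Suppose $|n\cdot\bxi|>36\rho^2\delta$ for every nonzero $n\in\Z^K$ with $|n|_\infty\le45\rho^3$ and at most five nonzero entries. Suppose that $\cS$ contains every $\xi_l$, and that each $\eta\in\cS$ satisfies, for some $i,j$ and some integer $m$, one of
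\begin{align*}
(+)\quad&|\xi_i+\xi_j-m\eta|\le2\delta,\quad m\ge2;\\
(-)\quad&|\xi_i-\xi_j-m\eta|\le\delta,\quad m\ge1,\quad i\ne j,\quad\xi_i,\xi_j>\xi_+/2 .
\end{align*}
Then the algorithm succeeds.
\end{lemma}

\begin{proof}
Let $\eta\in\cS$ be more than $\delta$ away from every $\xi_l$. In case $(-)$ it is marked by (P2). In case $(+)$, with $\xi_i\ge\xi_j$, we have $\eta\le\xi_i+\delta$. Hence $\xi_i>\eta+\delta$, and $\eta$ is marked by (P1).

It remains to show that no $\xi_l$ is marked. The hypothesis gives $\delta<\xi_-/36$, so $m\le3\rho$ in each of $(+)$, $(-)$, (P1) and (P2). Give each $\eta\in\cS$ a label $v=(\be_i\pm\be_j)/m$ according to a relation that it satisfies. Then $|\eta-v\cdot\bxi|\le\delta$ and $|v|_\infty\le1$.

Suppose that $\xi_l$ is marked by $\eta',\eta'',m$, and let $v',v''$ be the labels of $\eta',\eta''$. Then $|(v'\pm v''-m\be_l)\cdot\bxi|\le4\delta$. Clearing denominators multiplies this vector by at most $9\rho^2$, so the hypothesis forces
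\[
v'\pm v''=m\be_l .
\]
In case (P1), $m\ge2$ implies $v'_l=v''_l=1$. A label with $l$-th entry $1$ is $\be_l$ or $\be_l-\be_j$, so $v'=v''=\be_l$. This contradicts $\eta'>\xi_l+\delta$.

In case (P2), note that an element $\eta$ satisfying $(-)$ is smaller than $\xi_+/2$. Indeed, $2\xi_j-\xi_i$ is positive, hence larger than $36\delta$, and so $\eta\le\xi_i-\xi_j+\delta<\xi_i/2$. Thus both labels come from $(+)$, and the entries of each sum to a number in $(0,1]$. The entries of $v'-v''$ then sum to less than $1$, which contradicts $m\ge1$.
\end{proof}

\begin{theorem}[Robustness to envelope, wave-shape and jitter]\label{thm:sieve}
Suppose $w\xi_+<1/3$. Let $f$ be a sum of functions carried by a $(Q,\kappa)$-nonresonant family of at most $L$ combs, and let $T\ge Q^2/\kappa$. If $f$ is $2a$-visible on $\cI$ and $|y-f|\le a$ on $\cI^+$, then Algorithm \ref{alg} with $\delta=4/T$ succeeds.
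\end{theorem}

The algorithm uses neither $L$ nor $\kappa$. When $w\xi_+>1/3$, Example \ref{ex:third} shows that no method can recover the frequencies in general, even from a noiseless nonnegative signal on the whole line.

\begin{proof}
The true combs pass. Let $(\eta,\vartheta)$ be any comb that passes. Each of its cells with center in $\cI$ meets a true cell, since otherwise $|y|\le a$ on it. Apply Proposition \ref{prop:lonely}(b), with this comb as the first family and the true combs as the second.

If $|\xi_j-m\eta|\le\delta$, then $(+)$ holds with $i=j$ and with $2m$ in place of $m$. Otherwise $|\xi_i\pm\xi_j-m\eta|\le\delta$, where $\xi_i+\xi_j>\frac32\xi_+$. For the plus sign this forces $m\ge2$, which is $(+)$. For the minus sign it gives $(-)$. Finally, $45\rho^3\le Q$ and $36\rho^2\delta<\kappa$, so Lemma \ref{lem:prune} applies.
\end{proof}

In strong noise we cannot tell whether one cell is silent, but we can still estimate how many are. We use a deconvolution kernel, as in \cite{SC}. Suppose that we observe $y_i=f(i\Delta_t)+\sigma\zeta_i$ for $i\Delta_t\in\cI^+$, where the $\zeta_i$ are independent standard Gaussian variables. Given $a>0$, put
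\[
b=\frac{6Q}{a}\sqrt{\frac{\xi_+}{\kappa}},\qquad
\Upsilon(x)=\frac2b\int_0^b\Big(1-\frac sb\Big)\cos(sx)\,e^{\sigma^2s^2/2}\,ds .
\]
The \emph{score} of a comb is $\sum_c\prod_{i\Delta_t\in I_c}\Upsilon(y_i)$, where $c$ runs over its centers in $\cI$.

\begin{theorem}[Robustness to additive noise]\label{thm:noise}
Let $w$, the combs and $T$ be as in Theorem \ref{thm:sieve}, let $\cI=[0,T]$, and let the sum $f$ be real. Suppose that each true cell with center in $\cI$ contains a sampling time at which $|f|\ge a$. In Step 1 of Algorithm \ref{alg}, let a comb pass if its score is at most $\kappa T/(2Q^2)$. Then for every $\sigma$ the algorithm with $\delta=4/T$ succeeds with probability at least $1-Ce^{-cT}$. The constants $C,c>0$ depend only on $L,\xi_\pm,w,\kappa,a,\sigma$ and $\Delta_t$.
\end{theorem}

\begin{proof}
Since $\E\cos(s(x+\sigma\zeta_i))=\cos(sx)e^{-\sigma^2s^2/2}$, we have
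\[
\E\Upsilon(x+\sigma\zeta_i)=\Big(\frac{\sin(bx/2)}{bx/2}\Big)^2 .
\]
So the term of each cell has mean in $[0,1]$. The mean is $1$ if $f$ vanishes on the cell, and at most $4/(ab)^2$ for a true cell. A comb has at most $2T\xi_+$ centers in $\cI$, so a true comb has mean score at most $\kappa T/(4Q^2)$. If $\eta$ satisfies neither $(+)$ nor $(-)$, then Proposition \ref{prop:lonely}(b) shows, as in the previous proof, that a comb of frequency $\eta$ has at least $\kappa T/Q^2$ cells on which $f$ vanishes. Its mean score is at least $\kappa T/Q^2$.

The cells of one comb are disjoint. The terms of its score are therefore independent, and they are bounded by $\exp(\sigma^2b^2(1+w/\Delta_t)/2)$ in absolute value. By Hoeffding's inequality, the score is within $\kappa T/(4Q^2)$ of its mean, except with probability $2e^{-c'T}$.

As a function of the data, the score of $(\eta,\vartheta)\in[\xi_-,\xi_+]\times[0,1]$ is determined by the signs of $\eta t+\vartheta-n$. Here $t$ is $0$, $T$ or $i\Delta_t\pm w/2$, and $n$ ranges over $O(T)$ integers. These $O(T^2)$ lines have $O(T^4)$ sign patterns. By a union bound, with probability at least $1-Ce^{-cT}$ all true combs pass and every element of $\cS$ satisfies $(+)$ or $(-)$. Lemma \ref{lem:prune} finishes the proof.
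\end{proof}

\subsection{Time-varying frequencies}
Let $\varphi_l\in C^2(\R)$ for $l\le K\le L$, with $\xi_-\le\varphi_l'\le\xi_+$ and $|\varphi_l''|\le\epsilon$. Fix $w_0<w$. Call the intervals of length $w_0$ centered at the points $\varphi_l^{-1}(n)$, $n\in\Z$, the \emph{beats} of the $l$-th component.

\begin{corollary}[Short-time sieve]\label{cor:time}
Suppose $w\xi_+<1/3$. Let $f=\sum u_l$, where $u_l$ vanishes outside its beats. Suppose that $\sup|f|>2a$ on every beat and that $|y-f|\le a$. Put $T=\sqrt{(w-w_0)\xi_-/\epsilon}$, and let $\epsilon$ be so small that $Q^2/T\le\xi_-$. At every $t_0$ where $(\varphi_l'(t_0))_l$ is $(Q,Q^2/T)$-nonresonant, Algorithm \ref{alg} on $\cI=[t_0-T/2,t_0+T/2]$ succeeds for the frequencies $\varphi_l'(t_0)$, with $\delta=4/T=O(\sqrt\epsilon)$.
\end{corollary}

\begin{proof}
Take the combs whose phases are the tangent lines of the $\varphi_l$ at $t_0$. For $|t-t_0|\le T$, the tangent differs from $\varphi_l$ by at most $\epsilon T^2/2$. So if the $n$-th center or the point $\varphi_l^{-1}(n)$ lies in this range, the two are at most $\epsilon T^2/(2\xi_-)=(w-w_0)/2$ apart, and the $n$-th beat lies in the $n$-th cell. Since $T\ge2w$, this covers all centers in $\cI$ and all beats that meet $\cI^+$. Apply Theorem \ref{thm:sieve} to the restriction of $f$ to $\cI^+$, with $\kappa=Q^2/T$.
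\end{proof}

The excluded frequency vectors have measure $O(\sqrt\epsilon)$. The order of the error is optimal already for one component. Indeed, for a small fixed $b>0$, the phases $\xi t$ and $\xi t+b\sin(t\sqrt{\epsilon/b})$ both describe a periodic train of pulses of length $w_0/2$, and their IFs at $t=0$ differ by $\sqrt{b\epsilon}$.

Next we apply Theorem \ref{thm:ident} along the frequency axis. The frequency of a comb is now an instantaneous period, so we put $\xi_\pm=1/\omega_\mp$, where $\omega_-<\omega_+$.

\begin{corollary}[Identifiability of the ANHM]\label{cor:freq}
Suppose $J<\omega_-/12$, and fix $w$ with $2J<w<\omega_-/6$. There is a constant $C$, depending only on $L$, $w-2J$ and $(b_n)$, with the following property. Let $f$ and $\tilde f$ satisfy \eqref{anhm} and \eqref{anhm2} with at most $L$ components each. Let $\cI\subset[\omega_-,\infty)$ be a frequency band of length $T\ge Q^2/\kappa$. Suppose that in both decompositions the instantaneous periods at $t_0$ are $(Q,\kappa)$-nonresonant, and
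\[
B_{l,n}(t_0)>C\big(\epsilon+\sup|f-\tilde f|\big)\quad\text{whenever } n\varphi'_{l,1}(t_0)\in\cI .
\]
Then the two decompositions have the same number of components, and after reordering their instantaneous periods at $t_0$ differ by at most $4/T$.
\end{corollary}

The harmonics outside $\cI$, including the fundamental one, may be absent.

\begin{proof}
Take a Schwartz function $h$ with $\hat h(0)=1$ and with $\hat h$ supported in $[J-w/2,\,w/2-J]$. Consider the STFT $V_f(\omega)=\int f(t_0+s)h(s)e(-\omega s)\,ds$. Freezing $B_{l,n}$ and linearizing $\varphi_{l,n}$ at $t_0$ changes the $(l,n)$ term of $f(t_0+s)$ by at most $\epsilon b_n(|s|+\pi ns^2)$. Hence $V_f=\sum_lu_l+O(\epsilon)$ uniformly for $\omega>0$, where
\[
u_l(\omega)=\frac12\sum_nB_{l,n}(t_0)\,e(\varphi_{l,n}(t_0))\,\hat h(\omega-\varphi_{l,n}'(t_0)).
\]
The function $u_l$ is carried by the comb $(1/\varphi_{l,1}'(t_0),0)$, and $|u_l|$ takes the value $B_{l,n}(t_0)/2$ in the $n$-th cell. The same holds for $\tilde f$, and $|V_f-V_{\tilde f}|\le\|h\|_{L^1}\sup|f-\tilde f|$. Since $w\xi_+<1/6$, Theorem \ref{thm:ident}(b) applies with $a=\frac C2(\epsilon+\sup|f-\tilde f|)$, for $C$ large enough.
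\end{proof}

\subsection{The length of the record}
The preceding results hold for all nonresonant frequencies, but their constants are large. For typical frequencies we can determine the true cost of many components.

\begin{theorem}[Sharp exponent of the record length]\label{thm:length}
Fix $\xi_+<2\xi_-$ and $w\xi_+<1/3$. Let $(\xi_l,\theta_l)_{l\le L}$ be independent and uniform on $[\xi_-,\xi_+]\times\T$. Put $\Gamma=-\E\log(1-2w\xi_1)$, and let $\cI=[0,T]$ with $T=e^{\gamma L}$ for a fixed $\gamma>0$. Each of the following holds with probability tending to $1$ as $L\to\infty$.
\begin{enumerate}
\item[(a)] Let $\gamma>\Gamma$. For every $a\ge0$, every $2a$-visible sum $f$ of functions carried by these combs, and every $y$ with $|y-f|\le a$, Algorithm \ref{alg} with $\delta=(\log T)^2/T$ succeeds.
\item[(b)] Let $\gamma<\Gamma$, and draw a second family independently from the same law. There is a smooth $f\ge0$ which, for each of the two families, is a $\frac12$-visible sum of nonnegative functions carried by its combs. Each frequency of one family is at least $L^{-3}$ away from each frequency of the other.
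\end{enumerate}
\end{theorem}

The times that are farther than $w$ from all centers have density about $e^{-\Gamma L}$. Part (b) reflects that a shorter record contains none of them. Part (a) says that slightly above this scale they already reject all candidates except those handled by pruning. The difficulty is that this must hold for all candidates at once. We use a high moment, organized by the rank of a lattice of relations, in the spirit of Rogers' method for random lattices \cite{Rogers}.

\begin{proof}[Proof of \textup{(b)}]
Choose $w'<w''<w$ with $-\E\log(1-2w'\xi_1)>\gamma$. Let $Z$ be the set of $t\in\cI$ that are farther than $w'$ from all centers of the first family. Given the frequencies, its expected measure is $T\prod_l(1-2w'\xi_l)$. By the law of large numbers this tends to $0$ in probability. If some $t\in\cI$ were farther than $w''$ from all centers, then $Z$ would have measure at least $w''-w'$. So with high probability every $t\in\cI$ is within $w''$ of a center.

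The same holds for the second family. Hence every cell of either family with center in $\cI$ overlaps a cell of the other, and the construction of Section \ref{sec:ex} gives $f$. By a union bound, the last assertion fails with probability $O(1/L)$.
\end{proof}

\begin{proof}[Proof of \textup{(a)}]
Throughout, $L$ is large, and $c,C$ are positive constants independent of $L$.

\emph{Step 1: a test function.} Split $[\xi_-,\xi_+]$ into finitely many intervals. Assign to each a number less than $1/3$ and greater than $w$ times its right endpoint. Let $\beta_l$ be the number assigned to the interval containing $\xi_l$, and put $A_l=1/(1-2\beta_l)<3$. We can make these choices so that $\E\log A_l<\gamma'$ for some $\gamma'<\gamma$. Condition on the intervals containing the $\xi_l$. By the law of large numbers we may assume
\[
\prod_lA_l\le e^{\gamma'L}.
\]
The $\xi_l$ remain independent, and each is uniform on an interval of length at least $c$. All estimates below are uniform in this conditioning.

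In this proof put $H=L^2$. Let $g_l$ be the uniform probability density on $\{x\in\T:\|x\|\ge\beta_l\}$, convolved with the probability density proportional to $\cos^{2H}\pi x$. It is a trigonometric polynomial of degree at most $H$. With $\lambda=3/\pi<1$, we have
\[
0\le g_l\le A_l,\qquad|\hat g_l(k)|\le\lambda/|k|\quad(k\ne0),\qquad g_l(x)\le e^{-cH}\quad(\|x\|\le w\xi_l).
\]
Put $F(t)=\prod_lg_l(\xi_lt+\theta_l)$. Then
\begin{equation}\label{Fsmall}
F(t)\le3^Le^{-cL^2}=o(1)\quad\text{whenever $I_t$ meets a true cell.}
\end{equation}
Define $F_i$ by
\[
\prod_l\big(1+z(g_l(\xi_lt+\theta_l)-1)\big)=\sum_{i=0}^Lz^iF_i(t).
\]
Put $d=\lceil\log^2L\rceil$ and $q=2d$, and split $F=P+R$ with $P=\sum_{i\le d}F_i$. Since $|g_l-1|\le2$, we have $|P|\le(2L+1)^d$.

Fix a smooth probability density $\chi$ supported in $[0,1]$ with $|\hat\chi(x)|\le Ce^{-\sqrt{|x|}}$; such densities exist by \cite{Ingham}. Put $\chi_T(t)=\chi(t/T)/T$.

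\emph{Step 2: $R$ has no large Fourier coefficient.} We claim that with high probability
\begin{equation}\label{unif}
\Psi:=\sup_{\omega\in\R}\Big|\int\chi_T(t)R(t)e(\omega t)\,dt\Big|\le L^{-4}.
\end{equation}
The $d$-fold convolution of $\chi_TR$ is supported in $[0,dT]$. Hence
\[
\Psi^q\le\|(\chi_TR)^{*d}\|_{L^1}^2\le dT\,\|(\chi_TR)^{*d}\|_{L^2}^2 .
\]
Let $k^0\in\Z^q$ have $d$ entries $1$ followed by $d$ entries $-1$. Expanding the $L^2$ norm gives
\begin{equation}\label{moment}
\E\Psi^q\le d\,C^q\operatorname*{avg}_t\Big|\E\prod_{j=1}^qR(t_j)\Big|,
\end{equation}
where the average is over $(t_1,\dots,t_{q-1})\in[0,T]^{q-1}$, and $t_q$ is determined by $k^0\cdot t=0$.

Fix $t$. Call $k\in\Z^q$ a \emph{near relation} if $|k|_\infty\le H$ and $|k\cdot t|\le e^{\sqrt L}$. The near relations generate a lattice $\Lambda$ containing $k^0$. Denote its rank by $s+1$. For complex $z_1,\dots,z_q$ of modulus at most $1$, put $g_{l,j}=1+z_j(g_l-1)$ and
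\begin{equation}\label{hl}
h_l(x)=\sum_{k\in\Lambda}e(k\cdot x)\prod_j\hat g_{l,j}(k_j)=\int_{\Lambda^\perp}\prod_jg_{l,j}(x_j+x'_j)\,dx',
\end{equation}
where $dx'$ is the Haar probability measure. If $|k|_\infty\le H$ and $k\notin\Lambda$, then $|\E e(\xi_lk\cdot t)|\le Ce^{-\sqrt L}$. There are at most $(2H+1)^q=e^{O(\log^3L)}$ such $k$. Therefore
\begin{equation}\label{single}
\E\prod_jg_{l,j}(\xi_lt_j+\theta_l)=\E\,h_l\big((\xi_lt_j+\theta_l)_j\big)+O(e^{-\sqrt L/2}).
\end{equation}

Suppose first that $s=0$, so $\Lambda=\Z k^0$. We have $k^0\cdot t=0$, and the entries of $k^0$ sum to $0$. So the main term in \eqref{single} is $1+z_1\cdots z_q\mu_l$, where $\mu_l=\sum_{m\ne0}|\hat g_l(m)|^q\le4\lambda^q$. In particular $\sum_l\mu_l\le e^{-q/30}$. Multiplying over $l$ gives
\[
\E\prod_j\Big(\sum_iz_j^iF_i(t_j)\Big)=\prod_l(1+z_1\cdots z_q\mu_l)+O(Le^{-\sqrt L/2}).
\]
By Cauchy's estimate, the same error bound holds for each coefficient. Sum the coefficients in which all exponents exceed $d$. There are at most $L^q$ of them, so
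\begin{equation}\label{generic}
\Big|\E\prod_jR(t_j)\Big|\le\sum_{i>d}e^{-qi/30}+O(L^{q+1}e^{-\sqrt L/2})\le e^{-qd/30}.
\end{equation}

Now let $s\ge1$. There are $s$ near relations that are independent modulo $k^0$. After $t_q$ is eliminated, they become $s$ independent linear forms with integer coefficients, so some $s\times s$ minor has modulus at least $1$. The tuples $t$ with this value of $s$ therefore make up a fraction at most
\begin{equation}\label{fraction}
\big((2H+1)^q\cdot2e^{\sqrt L}/T\big)^s=e^{-(\gamma-o(1))Ls}
\end{equation}
of all tuples. For them we use $|R|\le F+(2L+1)^d$, which gives
\[
\E\prod_j|R(t_j)|\le e^{o(L)}\max_{z\in\{0,1\}^q}\prod_l\E\prod_jg_{l,j}(\xi_lt_j+\theta_l).
\]
For such $z$, each $g_{l,j}$ takes values in $[0,A_l]$. In the integral in \eqref{hl}, bound the factors indexed by a set $S$ by $A_l$. This gives
\[
h_l\le A_l^{|S|}\sum_{k\in\Lambda,\ \pi_Sk=0}\ \prod_j|\hat g_{l,j}(k_j)|.
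\]

Choose a set $S_0$ of $s+1$ coordinates on which $\Lambda$ projects injectively. Taking $S=S_0$ gives $h_l\le3A_l^s$, which we use when $s+1>\sqrt q$. Suppose instead that $s+1\le\sqrt q$. For $i\in S_0$, the vectors of $\Lambda$ that vanish on $S_0\setminus\{i\}$ form a group $\Z k^i$. The $s+1$ vectors $k^i$ span $\Lambda$ over $\mathbb Q$, and $k^0$ has no zero entry. So some $k^i$ has at least $q/(s+1)\ge\sqrt q$ nonzero entries. Taking $S=S_0\setminus\{i\}$ gives $h_l\le A_l^s(1+4\lambda^{\sqrt q})$.

In both cases the quantity \eqref{single} is at most $A_l^se^{o(1)s}$, uniformly in $l$ and $s\ge1$. Hence $\E\prod_j|R(t_j)|\le e^{(\gamma'+o(1))Ls}$. By \eqref{fraction} and $\gamma'<\gamma$, all $s\ge1$ together contribute at most $e^{-cL}$ to the average in \eqref{moment}. With \eqref{generic}, we get
\[
\E\Psi^q\le d\,C^q\big(e^{-qd/30}+e^{-cL}\big)\le L^{-5q}.
\]
Markov's inequality proves \eqref{unif}.

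\emph{Step 3: averages along a candidate comb.} By a union bound over $e^{O(\log^3L)}$ vectors, with high probability
\begin{equation}\label{sparse}
|n\cdot\bxi|\ge e^{-\sqrt L}
\end{equation}
for all nonzero $n\in\Z^L$ with $|n|_\infty\le6LH^2$ and at most $2d$ nonzero entries. Assume \eqref{unif} and \eqref{sparse}. The rest of the argument is deterministic and uniform in the candidate $(\eta,\vartheta)$.

For $U\in\{1,F,P,R\}$, Poisson summation over the centers $c_i$ of the candidate gives
\[
\langle U\rangle:=\frac1\eta\sum_i\chi_T(c_i)U(c_i)=\sum_{k\in\Z}\int\chi_T(t)U(t)e(k(\eta t+\vartheta))\,dt .
\]
In particular $\langle1\rangle=1+o(1)$. Write $\boldsymbol\theta=(\theta_l)_l$. The function $F$ is the sum of the terms $e(n\cdot(\bxi t+\boldsymbol\theta))\prod_l\hat g_l(n_l)$ over $|n|_\infty\le H$, and $P$ consists of those in which $n$ has at most $d$ nonzero entries. Since $|n\cdot\bxi|\le2LH\eta$, the decay of $\hat\chi$ shows that all $|k|>3LH$ together contribute $o(1)$ to $\langle R\rangle$. The other $k$ contribute $O(L^3\cdot L^{-4})$, by \eqref{unif}. Thus $\langle F\rangle=\langle P\rangle+o(1)$.

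Call a pair $(k,n)$ occurring in $\langle P\rangle$ \emph{resonant} if $|k\eta+n\cdot\bxi|\le L/T$. The other pairs contribute at most $e^{O(\log^3L)-\sqrt L}=o(1)$ in total absolute value. If $(0,0)$ is the only resonant pair, then $\langle F\rangle=1+o(1)$.

Suppose there are others. A nonzero resonant pair has $n\ne0$, and $0<|k|\le3LH$ by \eqref{sparse}. For two resonant pairs, $|(k'n-kn')\cdot\bxi|\le6L^2H/T$, so $k'n=kn'$ by \eqref{sparse}. Hence all resonant pairs are integer multiples of one primitive pair $(-m,p)$, where
\[
m\ge1,\qquad p\ne0,\qquad|p\cdot\bxi-m\eta|\le L/T .
\]
Summing over the multiples of this pair gives
\[
\langle F\rangle=\int\chi_T(t)\,\varrho\big(p\cdot(\bxi t+\boldsymbol\theta)-m(\eta t+\vartheta)\big)\,dt+o(1),
\]
where $\varrho(x)=\sum_{j\in\Z}e(jx)\prod_l\hat g_l(jp_l)$. This function is the density on $\T$ of $\sum_lp_lX_l$, for independent $X_l$ with densities $g_l$.

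We claim that $\varrho\ge c$ if $|p|_1\ge3$. For each $l$ with $p_l\ne0$, the sum contains an independent summand that is uniform on a real interval of length $|p_l|(1-2\beta_l)>|p_l|/3$, reduced modulo $1$. Adding an independent variable does not decrease the infimum of a density. If some $|p_l|\ge3$, that summand alone has density at least $1/2$ on $\T$. Otherwise, two or three of these summands have total length greater than $1$. Their sum has a continuous positive density on $\T$, and up to translation only finitely many such densities occur. This proves the claim.

\emph{Step 4: conclusion.} Suppose that the candidate passes. Each of its cells with center in $\cI$ then meets a true cell, so $\langle F\rangle=o(1)$ by \eqref{Fsmall}. By Step 3, $|p\cdot\bxi-m\eta|\le L/T\le\delta$ for some $m\ge1$ and some $p$ with $1\le|p|_1\le2$. Since $\xi_+<2\xi_-$, either $p=\be_j$, or $p=\be_i+\be_j$ and $m\ge2$. In both cases $\eta$ satisfies $(+)$. The true combs pass, and \eqref{sparse} gives the first hypothesis of Lemma \ref{lem:prune}. That lemma completes the proof.
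\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

We have shown that the frequencies of nonresonant pulse trains can be identified without any repetition of the pulses, and with a tolerance to jitter that does not shrink as components are added. Each additional component instead multiplies the required record length by a constant, which is $e^\Gamma$ in the setting of Theorem \ref{thm:length}. The arguments only distinguish activity from silence. This is in keeping with the use of a small power of the STFT magnitude in \cite{LSW,CW}, although we prove nothing about those algorithms.

The results have limits. The components must be concentrated in short windows, in time or in frequency, and whatever lies outside the windows counts as noise. The constant $Q$ is far too large to prescribe a window length in practice, and the constants in Theorem \ref{thm:noise} deteriorate very quickly with the noise level. We have not tested the sieve on real data.

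Three questions remain open, all concerning cancellation. We do not know the best constant in Theorem \ref{thm:ident}(b), which lies between $1/6$ and $1/4$. We do not know the best constant in Corollary \ref{cor:freq}, where all combs have a center at the origin. Finally, Theorem \ref{thm:ident} shows that any nonresonant fit with active components is accurate, but it gives no efficient way to find one.

\begin{thebibliography}{99}

\bibitem{Bang} {\sc T.~Bang}, {\em On the sequence $[n\alpha]$, $n=1,2,\dots$. Supplementary note to the preceding paper by Th.~Skolem}, Math. Scand., 5 (1957), pp.~69--76.

\bibitem{BGGST} {\sc W.~Bienia, L.~Goddyn, P.~Gvozdjak, A.~Seb\H{o}, and M.~Tarsi}, {\em Flows, view obstructions, and the lonely runner}, J. Combin. Theory Ser. B, 72 (1998), pp.~1--9.

\bibitem{BCS} {\sc M.~Blanco, F.~Criado, and F.~Santos}, {\em Coloopless zonotopes and counterexamples to the Shifted Lonely Runner Conjecture}, arXiv:2603.24784, (2026).

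\bibitem{CCW} {\sc Y.-C. Chen, M.-Y. Cheng, and H.-T. Wu}, {\em Non-parametric and adaptive modelling of dynamic periodicity and trend with heteroscedastic and dependent errors}, J. R. Stat. Soc. Ser. B, 76 (2014), pp.~651--682.

\bibitem{CW} {\sc Z.~Chen and H.-T. Wu}, {\em When Ramanujan meets time-frequency analysis in complicated time series analysis}, arXiv:2004.00076, (2020).

\bibitem{DWS} {\sc H.~Duifhuis, L.~F. Willems, and R.~J. Sluyter}, {\em Measurement of pitch in speech: An implementation of Goldstein's theory of pitch perception}, J. Acoust. Soc. Am., 71 (1982), pp.~1568--1580.

\bibitem{EF} {\sc J.~Edmonds and D.~R. Fulkerson}, {\em Transversals and matroid partition}, J. Res. Nat. Bur. Standards, 69B (1965), pp.~147--153.

\bibitem{GM} {\sc S.~M. Gonek and H.~L. Montgomery}, {\em Kronecker's approximation theorem}, Indag. Math., 27 (2016), pp.~506--523.

\bibitem{Ingham} {\sc A.~E. Ingham}, {\em A note on Fourier transforms}, J. London Math. Soc., 9 (1934), pp.~29--32.

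\bibitem{Jaeger} {\sc F.~Jaeger}, {\em Flows and generalized coloring theorems in graphs}, J. Combin. Theory Ser. B, 26 (1979), pp.~205--216.

\bibitem{LSW} {\sc C.-Y. Lin, L.~Su, and H.-T. Wu}, {\em Wave-shape function analysis: when cepstrum meets time-frequency analysis}, J. Fourier Anal. Appl., 24 (2018), pp.~451--505.

\bibitem{Mardia} {\sc H.~K. Mardia}, {\em New techniques for the deinterleaving of repetitive sequences}, IEE Proc. F, 136 (1989), pp.~149--154.

\bibitem{MK} {\sc J.~B. Moore and V.~Krishnamurthy}, {\em Deinterleaving pulse trains using discrete-time stochastic dynamic-linear models}, IEEE Trans. Signal Process., 42 (1994), pp.~3092--3103.

\bibitem{PS} {\sc G.~Perarnau and O.~Serra}, {\em The Lonely Runner Conjecture turns 60}, arXiv:2409.20160, (2024).

\bibitem{Pinsolle} {\sc J.~Pinsolle et al.}, {\em Deinterleaving of discrete renewal process mixtures with application to electronic support measures}, arXiv:2402.09166, (2024).

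\bibitem{Rogers} {\sc C.~A. Rogers}, {\em Mean values over the space of lattices}, Acta Math., 94 (1955), pp.~249--287.

\bibitem{SA} {\sc P.~Saidi and G.~K. Atia}, {\em Support recovery guarantees for periodic signals with nested periodic dictionaries}, arXiv:2110.13200, (2021).

\bibitem{SS} {\sc W.~A. Sethares and T.~W. Staley}, {\em Periodicity transforms}, IEEE Trans. Signal Process., 47 (1999), pp.~2953--2964.

\bibitem{SC} {\sc L.~A. Stefanski and R.~J. Carroll}, {\em Deconvoluting kernel density estimators}, Statistics, 21 (1990), pp.~169--184.

\bibitem{TV} {\sc S.~V. Tenneti and P.~P. Vaidyanathan}, {\em Minimum data length for integer period estimation}, IEEE Trans. Signal Process., 66 (2018), pp.~2733--2745.

\bibitem{Wu} {\sc H.-T. Wu}, {\em Instantaneous frequency and wave shape functions (I)}, Appl. Comput. Harmon. Anal., 35 (2013), pp.~181--199.

\end{thebibliography}

\end{document}
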